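\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title[Convergent EM algorithms over convex bodies]{Convergent EM algorithms for polynomial optimization over semialgebraic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Asai and Gotoh showed that a polynomial can be minimized over a rectangle or a simplex by an EM algorithm that coincides with natural gradient descent with a constant step size. Their convergence theorem assumes that the iterates have a limit and that certain multiplier estimates have nonnegative limits. We remove both assumptions, together with the restriction to simple feasible sets. On every convex body we construct one exponential family, independent of the objective, for which EM is natural gradient descent with a constant step size and always has a stationary accumulation point. If the body is semialgebraic, then for every polynomial objective and every interior starting point the whole sequence converges to a stationary point. This covers all polytopes and bounded spectrahedra, and requires neither convexity of the objective nor nondegeneracy. The choice of family matters: with a finitely supported family, EM can converge to a nonoptimal vertex of a planar linear program.
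\end{abstract}

\maketitle

\section{Introduction}
The EM algorithm \cite{DLR} improves its objective at every iteration, but this alone does not make its iterates converge \cite{Wu}. On the boundary of the parameter space there is a second difficulty, since a limit need not be stationary. Both difficulties arise when EM is used for constrained optimization, as proposed by Asai and Gotoh \cite{AG}, who identify the decision variables with the parameters of a distribution. For exponential families parametrized by their mean, they show that EM is natural gradient descent with a constant step size \cite[Theorem 3.3]{AG}, and they apply this to polynomials over rectangles and simplices. Their scheme for general polytopes loses the natural gradient form. Their convergence theorem \cite[Theorem 4.8]{AG} yields the Karush--Kuhn--Tucker (KKT) condition under three hypotheses: the natural parameter is a linear combination of logarithms of constraint slacks, the iterates converge, and the multiplier estimates have nonnegative limits.

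Our main result, Theorem \ref{thm:main}, shows that a suitable choice of distribution makes all three hypotheses unnecessary, and does so on every semialgebraic convex body. Table \ref{tbl} compares the results. The main theorem is qualitative. It concerns a new distribution, rather than the binomial and multinomial ones of \cite{AG}, and we make no claim of practical efficiency (see Remark \ref{rem:cost}).

\begin{table}[h]
\centering\small
\caption{EM algorithms for possibly nonconvex polynomial objectives}\label{tbl}
\begin{tabular}{llccl}
\hline
 & feasible set & distribution & natural grad. & guarantee\\
\hline
\cite{AG} & rectangle, simplex & bi-/multinomial & yes & limit, if any, is stationary\\
\cite{AG} & polytope & binomial & no & monotone descent\\
Thm.~\ref{thm:main}(a) & any convex body & \eqref{eq:beta} & yes & a stationary cluster point\\
Thm.~\ref{thm:main}(b) & semialg.\ convex body & \eqref{eq:beta} & yes & limit exists and is stationary\\
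\hline
\end{tabular}
\end{table}

\paragraph{\it Relations to existing works}
The use of EM to maximize an expectation, and its relation to natural gradients and mirror descent, also appear in \cite{DH,AO,KKS}. On a simplex the iteration is the Baum--Eagon map \cite{BaE}, whose convergence for quadratic objectives was proved in \cite{LA}. That construction rests on polynomial barycentric coordinates, which exist only on products of simplices \cite{WB}. We use instead the classical unbiased estimator of a polynomial in the mean \cite{Hal}.

The closest convergence result is that of Chen and So \cite{CS}. They prove that bounded iterates of the Bregman gradient method with the Shannon entropy converge to a stationary point, for subanalytic objectives over polyhedra; see also \cite{CFS}. Beyond polyhedra, affine scaling can fail even for a linear objective \cite{Mur}. A step size rule that repairs it for convex semidefinite programs is given in \cite{QLS}, and continuous flows for convex problems are studied in \cite{ABB}. The Euclidean projected gradient method converges on compact semialgebraic sets \cite{ABS}. However, we know of no earlier interior gradient method with a fixed metric and a constant step size that is proved to converge for all polynomials on an arbitrary semialgebraic convex body.

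Our proof uses the standard \L ojasiewicz argument \cite{AMA} in the interior. Near the boundary we force the iterates to follow a curve that plays the role of a central path. Definability was used to prove convergence of central paths in \cite{GP}. That our path is indeed a curve, for every polynomial, follows from a theorem of Ax \cite{Ax}. We also use the self-concordance of log-concave exponential families, due to Bubeck and Eldan \cite{BE}.

\paragraph{\it Structure of the paper}
Section \ref{sec:scheme} sets up EM over a convex body. Section \ref{sec:main} constructs the distribution and states the main theorem. Section \ref{sec:further} treats other distributions, and Section \ref{sec:end} lists open questions. Proofs are collected in the appendix.

\paragraph{\it Notation}
A convex body is a compact convex set $\Theta\subset\R^p$ with nonempty interior; we translate it so that $0\in\Int\Theta$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_Q=(v^\top Qv)^{1/2}$. A point $\theta\in\Theta$ is \emph{stationary} for $f$ if $\nabla f(\theta)^\top(y-\theta)\ge0$ for all $y\in\Theta$. This is the KKT condition whenever $\Theta$ is described by differentiable convex inequalities with a Slater point. Positive constants $c,C,N$ may change from line to line.

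\section{EM scheme over a convex body}\label{sec:scheme}
A \emph{base measure} is a finite measure $\beta$ whose support has convex hull $\Theta$. Put $A(\eta)=\ln\int e^{\eta^\top x}\beta(dx)$. Then $\nabla A$ is a diffeomorphism from $\R^p$ onto $\Int\Theta$ \cite[Theorem 3.6]{Bro}. Let $\eta(\theta)$ be its inverse. The distribution
\[
\mathbb P_\theta(dx)=\exp\big(\eta(\theta)^\top x-A(\eta(\theta))\big)\beta(dx)
\]
has mean $\theta$ and covariance $V(\theta)=\nabla^2A(\eta(\theta))\succ0$. The convex conjugate $h$ of $A$ satisfies $\nabla h=\eta$ and $\nabla^2h=V^{-1}$, and
\[
D(y,\theta):=\mathrm{KL}(\mathbb P_y\|\mathbb P_\theta)=h(y)-h(\theta)-\eta(\theta)^\top(y-\theta).
\]

The latent variable $X=(X_1,\dots,X_m)$ consists of $m$ independent samples from $\mathbb P_\theta$, with joint density $p_X(\theta)$. Its Fisher information is $mV(\theta)^{-1}$. We call $f$ \emph{admissible} if it is $C^1$ on a neighborhood of $\Theta$ and
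\[
f(\theta)=-\ln\E_\theta[G(X)]\qquad(\theta\in\Int\Theta)
\]
for some $m$ and some positive $\beta^{\otimes m}$-integrable function $G$. As in \cite{AG}, the E-step at $\theta$ forms the distribution $q\propto G\,\mathbb P_\theta^{\otimes m}$. The M-step returns the minimizer $\theta^+$ of the surrogate
\[
u(y|\theta)=f(\theta)-\E_q\big[\ln p_X(y)-\ln p_X(\theta)\big].
\]
We measure the step by
\[
r=\|\theta^+-\theta\|_{V(\theta)^{-1}},\qquad M=\frac1m\max_{\theta,x\in\Theta}|\nabla f(\theta)^\top(x-\theta)|.
\]

\begin{proposition}\label{prop:basic}
Let $\beta$ be any base measure on a convex body $\Theta$.

\noindent(a) For admissible $f$, the point $\theta^+$ lies in $\Int\Theta$ and is given by the natural gradient step
\begin{equation}\label{eq:ng}
\theta^+=\theta-\tfrac1mV(\theta)\nabla f(\theta).
\end{equation}
(b) We have $r\le M$ and
\begin{equation}\label{eq:descent}
f(\theta)-f(\theta^+)\ge \frac{m\,r^2}{\max\{4,2M\}}.
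\end{equation}
(c) Let $F$ be a polynomial of degree at most $m$. Define $\hat F(x_1,\dots,x_m)$ by replacing each monomial $\theta_{j_1}\cdots\theta_{j_k}$ with $(x_1)_{j_1}\cdots(x_k)_{j_k}$. For any $K>\max_{\Theta^m}\hat F$, the function
\begin{equation}\label{eq:f}
f=-\ln(K-F)
\end{equation}
is admissible with $G=K-\hat F$, and it has the same stationary points as $F$.
\end{proposition}
Statement (a) is \cite[Theorem 3.3]{AG} in the present setting. Statement (c) makes it applicable to every polynomial over every convex body, which gives Algorithm \ref{alg}. Appendix \ref{app:basic} contains the proof.

\begin{algorithm}[h]
\caption{EM algorithm over a convex body}\label{alg}
\begin{algorithmic}[1]
\State Fix a base measure $\beta$, an admissible $f$ such as \eqref{eq:f}, and $\theta^{(0)}\in\Int\Theta$.
\For{$t=0,1,2,\dots$}
\State $\theta^{(t+1)}\gets\theta^{(t)}-\frac1mV(\theta^{(t)})\nabla f(\theta^{(t)})$
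\EndFor
\end{algorithmic}
\end{algorithm}

\section{EM scheme with a steep base measure}\label{sec:main}
\subsection{Construction and basic properties}
Choose $\rho>0$ such that $\Theta$ contains the ball of radius $\rho$ about $0$. For $\theta\in\Int\Theta$, define
\begin{equation}\label{eq:b}
\sigma(\theta)=\sup_{0<s\le1}\Big\{s-\frac{4\dist(\theta,(1-s)\Theta)^2}{\rho^2s}\Big\},\qquad
b(\theta)=\frac1{\sigma(\theta)}+\sum_{j=1}^pe^{\theta_j}.
\end{equation}
The function $\sigma$ is a smoothed distance to the boundary, and it is semialgebraic if $\Theta$ is.

\begin{lemma}\label{lem:b}
The function $b$ has a locally Lipschitz gradient, and
\[
b\ge1,\qquad \dist(\theta,\partial\Theta)\ge c/b(\theta),\qquad\|\nabla b\|\le Cb^2,\qquad cI\preceq\nabla^2b\preceq Cb^3I\ \text{ a.e.}
\]
\end{lemma}

In particular, $b$ is convex and has compact sublevel sets. For an arbitrary $\tau>0$, we take the log-concave base measure
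\begin{equation}\label{eq:beta}
\beta(dx)=e^{-\varphi(x)}dx\ \text{ on }\Int\Theta,\qquad \varphi(x)=\tau\int_0^{b(x)}\exp(e^s)\,ds.
\end{equation}
To describe its covariance, put
\[
w=\exp(-e^{b}),\qquad n=\frac{\nabla b}{\|\nabla b\|},\qquad Q=\frac1w\big(I+e^b\,\nabla b\nabla b^\top\big).
\]
From now on, $\Lambda=\Lambda(b)$ denotes a quantity $Cb^N$, whose constants may change from line to line.

\begin{lemma}\label{lem:cov}
For the base measure \eqref{eq:beta} and all $\theta$ with $b(\theta)$ sufficiently large,
\[
\Lambda^{-1}Q(\theta)\preceq V(\theta)^{-1}\preceq\Lambda Q(\theta),\qquad \|\eta(\theta)\|\ge c/w(\theta).
\]
Moreover, $\eta(\theta)/\|\eta(\theta)\|-n(\theta)\to0$ as $b(\theta)\to\infty$.
\end{lemma}

Thus the natural gradient moves far more easily along the level sets of $b$ than across them, and the ratio exceeds every power of $b$. We will show that the iterates therefore stay close to the critical points of the objective on these level sets. If those points formed a continuum in each level set, the iterates might drift along it. The exponentials in \eqref{eq:b} rule this out for all polynomials at once, except where the gradient vanishes.

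\begin{lemma}\label{lem:ax}
If $\Theta$ is semialgebraic, then for every polynomial $F$ the set
\[
\Gamma=\{\theta\in\Int\Theta:\ \nabla F(\theta)\neq0,\ \nabla b(\theta)\in\R\,\nabla F(\theta)\}
\]
is globally subanalytic and has dimension at most one.
\end{lemma}
The three lemmas are proved in Appendices \ref{app:b}--\ref{app:ax}.

\subsection{Global convergence}
\begin{theorem}\label{thm:main}
Let $\Theta$ be a convex body with the base measure \eqref{eq:beta}. Let $\{\theta^{(t)}\}$ be generated by Algorithm \ref{alg} from any $\theta^{(0)}\in\Int\Theta$.

\noindent(a) For every admissible $f$, some accumulation point of $\{\theta^{(t)}\}$ is stationary. In particular, if the sequence converges, its limit is stationary.

\noindent(b) Suppose that $\Theta$ is semialgebraic. Let $F$ be any polynomial, and let $f$ be given by \eqref{eq:f} with any $m$ and $K$ allowed in Proposition \ref{prop:basic}(c). Then $\{\theta^{(t)}\}$ converges to a stationary point of $F$ over $\Theta$.
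\end{theorem}
The proof is in Appendix \ref{app:main}.

\begin{remark}
A feasible set with empty interior is treated within its affine hull. An unbounded closed convex semialgebraic set is also covered if $\{\theta\in\Theta:F(\theta)\le F(\theta^{(0)})\}$ is bounded. Indeed, intersect $\Theta$ with a ball containing this sublevel set in its interior. The added constraint is inactive at the limit. Under this boundedness condition, Theorem \ref{thm:main} therefore gives a convergent natural gradient EM algorithm for all six problem types in \cite[Table 1.1]{AG}.
\end{remark}

\begin{remark}\label{rem:cost}
Each iteration requires $\eta(\theta)$ and the covariance of a log-concave density, which in general have no closed form. The final approach to the boundary is also very slow. The estimates in Appendix \ref{app:main} give $\|\eta(\theta^{(t)})\|=O(t)$, so $\dist(\theta^{(t)},\partial\Theta)\ge c/\ln\ln t$ for large $t$. For convex objectives, Proposition \ref{prop:lc}(b) shows that a small $\tau$ postpones this slowdown beyond any prescribed accuracy.
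\end{remark}

\section{Further exponential families}\label{sec:further}
This section shows that, once a limit is assumed, the other two hypotheses of \cite[Theorem 4.8]{AG} can be dropped for two large classes of base measures. It also shows that they cannot be dropped for all.

\subsection{Log-concave base measures}
\begin{proposition}\label{prop:lc}
(a) If $\beta$ has a log-concave density and $f$ is admissible, then the limit of any convergent sequence generated by Algorithm \ref{alg} is stationary.

\noindent(b) Let $0<\varepsilon\le1/2$, and choose $\tau$ in \eqref{eq:beta} so that $\varphi\le1$ on $(1-\varepsilon)\Theta$. Let $f$ be admissible and convex with $M\le1/16$, and let $\theta^{(0)}=\nabla A(0)$. Then, for all $T\ge1$,
\[
f(\theta^{(T)})-\min_\Theta f\le m\Big(\frac{3p\ln(1/\varepsilon)+6}{T}+\frac\varepsilon8\Big).
\]
\end{proposition}
For a convex polynomial $F$, the function \eqref{eq:f} is convex, and $M\le1/16$ holds for large $K$. The proof is in Appendix \ref{app:lc}.

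\subsection{Finitely supported base measures}
Suppose that $\beta$ has finite support $\Xi$, so that $\Theta$ is a polytope. For an affine basis $B\subset\Xi$, let $\lambda_{B,z}(x)$, $z\in B$, be the barycentric coordinates of $x$. Put
\[
\kappa=\max_{B}\max_{x\in\Xi}\sum_{z\in B}|\lambda_{B,z}(x)|\ \ge 1.
\]
\begin{proposition}\label{prop:finite}
(a) If $f$ is admissible and $\kappa M<1/2$, then the limit of any convergent sequence generated by Algorithm \ref{alg} is stationary.

\noindent(b) For every integer $k\ge16$, there are a four-point set $\Xi\subset\R^2$ with $\kappa=4k+1$, a linear $F$, and an admissible $f$ of the form \eqref{eq:f} with $M\le24/k$, such that Algorithm \ref{alg} converges to a nonoptimal vertex from a nonempty open set of starting points.
\end{proposition}
Hence the threshold in (a) is optimal up to an absolute constant. The proof is in Appendix \ref{app:finite}.

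\section{Concluding remarks}\label{sec:end}
The freedom to choose the distribution is enough to make natural gradient EM converge to a stationary point for every polynomial over a semialgebraic convex body. We do not know whether some base measure achieves this while approaching the boundary at a polynomial rate, or with a covariance that is cheap to evaluate. It would also be interesting to treat subanalytic bodies, where Lemma \ref{lem:ax} needs a replacement.

\appendix
\section{Auxiliary facts and proofs}
A subscript $t$ denotes evaluation at $\theta^{(t)}$, and a superscript $+$ evaluation at $\theta^+$. We use two groups of known results.

\paragraph{\it Self-concordance}
A centered log-concave real random variable satisfies $\E Y^3\le2(\E Y^2)^{3/2}$ \cite[Lemma 2]{BE}. Hence $A$ is self-concordant when $\beta$ has a log-concave density, and so is its conjugate $h$ \cite[Theorem 2.4.1]{NN}. With $s=\|y-\theta\|_{V(\theta)^{-1}}$, the standard estimates \cite[Theorems 4.1.6 and 4.1.7]{Nes} give
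\begin{equation}\label{eq:sc1}
D(y,\theta)\ge s-\ln(1+s)\ge(s-1)/2,
\end{equation}
and $\|\eta(y)-\eta(\theta)-V(\theta)^{-1}(y-\theta)\|_{V(\theta)}\le s^2/(1-s)$ for $s<1$. For the step \eqref{eq:ng}, the latter reads
\begin{equation}\label{eq:sc2}
\eta^+-\eta=-\tfrac1m\nabla f(\theta)+\xi,\qquad\|\xi\|_{V(\theta)}\le2r^2\quad\text{if }r\le\tfrac12.
\end{equation}

\paragraph{\it Subanalytic geometry}
``Definable'' means globally subanalytic; see \cite{DM}. The definable sets form an o-minimal structure containing the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. Every definable set has a finite decomposition into connected analytic cells. If $S\ne\emptyset$ is definable, then $\dim(\overline S\setminus S)<\dim S$. A positive definable function of one variable $s$ is at least $s^{-N}$ for some $N$ and all large $s$. We also use \L ojasiewicz's inequality: if $f$ is analytic near $\Theta$ and $f^*\in\R$, there is $\alpha\in(0,1)$ such that
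\begin{equation}\label{eq:loj}
\|\nabla f(\theta)\|\ge c\,|f(\theta)-f^*|^\alpha
\end{equation}
for all $\theta\in\Theta$ with $|f(\theta)-f^*|$ sufficiently small.

\subsection{Proof of Proposition \ref{prop:basic}}\label{app:basic}
\emph{(a):} Let $\mu=\E_q[\frac1m\sum_iX_i]$. The marginals of $q$ are equivalent to $\beta$, so $\mu\in\Int\Theta$. We have
\[
u(y|\theta)=f(\theta)-m\big[\mu^\top(\eta(y)-\eta(\theta))-A(\eta(y))+A(\eta(\theta))\big].
\]
This is strictly convex in $\eta(y)$. It is minimized at $y=\mu$, with value $f(\theta)-mD(\mu,\theta)$. Differentiation under the integral gives $\nabla f(\theta)=-mV(\theta)^{-1}(\mu-\theta)$, which proves \eqref{eq:ng}.

\emph{(b):} Jensen's inequality gives $f\le u(\cdot|\theta)$, so $f-f^+\ge mD(\theta^+,\theta)$. Put
\begin{equation}\label{eq:d}
d(x)=-\tfrac1m\nabla f(\theta)^\top(x-\theta).
\end{equation}
Then $|d|\le M$ on $\Theta$, $\E_\theta d(X_1)=0$, and $\E_\theta d(X_1)^2=d(\theta^+)=r^2$. In particular $r\le M$. Let $a=1/\max\{2,M\}$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
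\begin{align*}
D(\theta^+,\theta)&=\sup_\zeta\big\{\zeta^\top(\theta^+-\theta)-\ln\E_\theta e^{\zeta^\top(X_1-\theta)}\big\}\\
&\ge a\,d(\theta^+)-\ln\E_\theta e^{a\,d(X_1)}\ge(a-a^2)r^2\ge ar^2/2.
\end{align*}

\emph{(c):} Independence gives $\E_\theta\hat F(X)=F(\theta)$. Also $K>\hat F(\theta,\dots,\theta)=F(\theta)$ on $\Theta$. Thus $f$ is analytic near $\Theta$, and $\nabla f=\nabla F/(K-F)$. \qed

\subsection{Proof of Lemma \ref{lem:b}}\label{app:b}
Let $\delta=\dist(\theta,\partial\Theta)$. Since $\theta\in(1-s)\Theta$ for small $s$, we have $\sigma>0$. Every point of $(1-s)\Theta$ is at distance at least $s\rho$ from $\partial\Theta$, so $\dist(\theta,(1-s)\Theta)\ge s\rho-\delta$. The expression in braces in \eqref{eq:b} is therefore nonpositive for $s\ge2\delta/\rho$, and it is always at most $s$. Hence
\[
0<\sigma\le\min\{1,2\delta/\rho\}.
\]

The function $(\theta,s)\mapsto\dist(\theta,(1-s)\Theta)$ is jointly convex and nonnegative, so its square divided by $s$ is jointly convex. Thus $\sigma$ is concave. Near a point $z$, only values $s\ge\sigma(z)/2$ affect the supremum. For every nonempty set $S$, the function
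\[
\|\theta\|^2-\dist(\theta,S)^2=\sup_{y\in S}\big(2\theta^\top y-\|y\|^2\big)
\]
is convex. It follows that $\sigma+8\|\cdot\|^2/(\rho^2\sigma(z))$ is convex near $z$.

A function that is both concave and semiconvex has a locally Lipschitz gradient \cite[Corollary 3.3.8]{CaS}. We obtain $-C\sigma^{-1}I\preceq\nabla^2\sigma\preceq0$ almost everywhere. Concavity and positivity give $\|\nabla\sigma\|\le\sigma/\delta\le2/\rho$. The claims now follow from
\[
\nabla\frac1\sigma=-\frac{\nabla\sigma}{\sigma^2},\qquad
\nabla^2\frac1\sigma=-\frac{\nabla^2\sigma}{\sigma^2}+\frac{2\nabla\sigma\nabla\sigma^\top}{\sigma^3},
\]
because $\sum_je^{\theta_j}$ is smooth and strongly convex on $\Theta$. \qed

\subsection{Proof of Lemma \ref{lem:cov}}\label{app:cov}
Let $z$ be a point with $s=b(z)$ large, and let $B_z$ be the Euclidean ball of radius $e^{-2s}$ about $z$. By Lemma \ref{lem:b}, $B_z\subset\Int\Theta$, and for $x\in B_z$,
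\begin{equation}\label{eq:stable}
|b(x)-s|\le Cs^2e^{-2s},\qquad\|\nabla b(x)-\nabla b(z)\|\le Cs^3e^{-2s}.
\end{equation}
Thus $e^b$ and $e^{b/2}\nabla b$ vary by $o(1)$ on $B_z$ as $s\to\infty$. Consequently,
\begin{equation}\label{eq:stable2}
w(x)/w(z)\to1,\qquad \tfrac12Q(z)\preceq Q(x)\preceq2Q(z)\qquad(x\in B_z).
\end{equation}
We have $\nabla\varphi=\tau\nabla b/w$ and, almost everywhere, $\nabla^2\varphi=(\tau/w)(\nabla^2b+e^b\nabla b\nabla b^\top)$. Therefore the convex function $R(x)=\varphi(x)-\varphi(z)-\nabla\varphi(z)^\top(x-z)$ satisfies
\[
c\|x-z\|_{Q(z)}^2\le R(x)\le Cs^3\|x-z\|_{Q(z)}^2\qquad(x\in B_z).
\]

Use the coordinates $y=Q(z)^{1/2}(x-z)$, and set $R=\infty$ outside $\Int\Theta$. The region $\|y\|\le1$ lies in $B_z$, since $\sqrt{w(z)}\le e^{-2s}$. By convexity, $R\ge c\|y\|$ for $\|y\|\ge1$. Also $R\le C$ for $\|y\|\le s^{-3/2}$. It follows that
\[
cs^{-3p/2}\le\int e^{-R}dy\le C.
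\]
A random vector $Y$ with density proportional to $e^{-R}$ thus has $\E\|Y\|^2\le Cs^{3p/2}$, and its density is at least $c$ on the ball of radius $s^{-3/2}$. Hence
\begin{equation}\label{eq:covY}
cs^{-3p/2-3}I\preceq\operatorname{Cov}Y\preceq Cs^{3p/2}I.
\end{equation}

Given $\theta$, let $z$ minimize $\varphi(x)-\eta(\theta)^\top x$, so that $\nabla\varphi(z)=\eta(\theta)$. Bounded values of $b(z)$ give bounded $\eta(\theta)$, and hence bounded $b(\theta)$. So $s=b(z)\to\infty$ as $b(\theta)\to\infty$. The density of $\mathbb P_\theta$ is proportional to $e^{-R}$, and its mean satisfies
\[
\|\theta-z\|\le\sqrt{w(z)}\,\E\|Y\|\le e^{-2s}.
\]
Thus $\theta\in B_z$, and \eqref{eq:stable}--\eqref{eq:covY} give the bounds on $V(\theta)^{-1}$. Finally, convexity gives $\|\nabla b(z)\|\ge(s-\min b)/\diam\Theta\ge1$. The claims about $\eta(\theta)=\tau\nabla b(z)/w(z)$ follow from \eqref{eq:stable} and \eqref{eq:stable2}. \qed

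\subsection{Proof of Lemma \ref{lem:ax}}\label{app:ax}
We use the following case of \cite[Theorem 3]{Ax}. \emph{Let $y_1,\dots,y_k$ be germs of real analytic functions that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ over $\R$ is at least $k$ plus the generic rank of the Jacobian of $(y_1,\dots,y_k)$.}

Since $\Theta$ is bounded, $b$ and $\Gamma$ are definable. Suppose that $\dim\Gamma\ge2$. Then there is an analytic immersion $\theta(\cdot)$ of a two-dimensional disc into $\Gamma$. After renumbering, let $\theta_1,\dots,\theta_k$ be a basis of the $\mathbb Q$-span of its coordinates modulo constants. The other coordinates are affine functions of these. So the image lies in an affine subspace $L$ of dimension $k$, and the Jacobian of $(\theta_1,\dots,\theta_k)$ has rank $2$. By Ax's theorem, some $k+2$ of the functions $\theta_j,e^{\theta_j}$ are algebraically independent.

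On the other hand, the definition of $\Gamma$ shows that $(\theta,e^{\theta_1},\dots,e^{\theta_p})$ takes values in
\[
\big\{\big(x,\ \lambda\nabla F(x)-\nabla(1/\sigma)(x)\big):\ x\in L\cap\Int\Theta,\ \lambda\in\R\big\}.
\]
This set is semialgebraic of dimension at most $k+1$. Any $k+2$ of its coordinates therefore satisfy a nonzero polynomial relation, which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
By \eqref{eq:descent}, $f_t$ decreases to a limit $f^*$ and $\sum_tr_t^2<\infty$.

\paragraph{\it One-step estimates}
Let $b(\theta)$ be large. Put $\Delta=\theta^+-\theta$, and write $g=\nabla f(\theta)=\lambda n+g^\perp$ with $g^\perp$ orthogonal to $n$. We have $r^2=\Delta^\top V^{-1}\Delta=g^\top Vg/m^2$ and
\[
g^\top Q^{-1}g=w\Big(\|g^\perp\|^2+\frac{\lambda^2}{1+e^b\|\nabla b\|^2}\Big).
\]
Since $g$ is bounded, Lemmas \ref{lem:b} and \ref{lem:cov} yield
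\begin{gather}
\Lambda^{-1}\sqrt w\,\big(\|g^\perp\|+e^{-b/2}\|g\|\big)\le r\le\Lambda\sqrt w,\label{eq:r}\\
\|\Delta\|\le\Lambda\sqrt w\,r,\qquad|\nabla b^\top\Delta|\le\Lambda e^{-b/2}\sqrt w\,r.\notag
\end{gather}
In particular $\|\Delta\|\le\Lambda w\le e^{-2b}$. Taylor's formula on the ball $B_\theta$ of Appendix \ref{app:cov} gives
\[
|b^+-b|\le|\nabla b^\top\Delta|+\Lambda\|\Delta\|^2\le\Lambda e^{-b/2}\sqrt w\,r.
\]
Combining these bounds with \eqref{eq:descent}, we get
\begin{align}
\|g^\perp\|\,\|\Delta\|&\le\Lambda\cdot(f-f^+),\label{eq:S1}\\
\big(e^{b/2}\|g^\perp\|+\|g\|\big)\,|b^+-b|&\le\Lambda\cdot(f-f^+),\label{eq:S2}\\
\|\Delta\|+|b^+-b|&\le e^{-b}.\label{eq:S3}
\end{align}
Furthermore, $V\succeq\Lambda^{-1}we^{-b}I$. So the error in \eqref{eq:sc2} satisfies $\|\xi\|\le\Lambda e^{b/2}w^{-1/2}r^2\le\Lambda e^{b/2}\sqrt w$, and
\begin{equation}\label{eq:S4}
\eta^+-\eta=-g/m+o(1)\qquad\text{as }b\to\infty.
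\end{equation}

\paragraph{\it Proof of (a)}
Suppose that no accumulation point is stationary. By compactness there is $\gamma>0$ such that
\begin{equation}\label{eq:gap}
\max_{y\in\Theta}g_t^\top(\theta^{(t)}-y)\ge3\gamma\diam\Theta\qquad\text{for all large }t.
\end{equation}
Fix $\varepsilon>0$. When $b(\theta)$ exceeds the maximum of $b$ on $(1-\varepsilon)\Theta$, convexity gives $n^\top(y-\theta)\le0$ on that set. Hence $\max_{y\in\Theta}n^\top(y-\theta)\to0$ as $b\to\infty$, and
\[
\max_{y\in\Theta}g^\top(\theta-y)\le\big(\max\{\lambda,0\}+\|g^\perp\|\big)\diam\Theta+o(1).
\]
Note that $b\to\infty$ if and only if $\|\eta\|\to\infty$. Choose $R_0$ large. For large $t$ with $\|\eta_t\|\ge R_0$, we then have $\lambda_t\ge\gamma$ or $\|g_t^\perp\|\ge\gamma$.

In the first case, \eqref{eq:S4} and Lemma \ref{lem:cov} give
\[
\|\eta_{t+1}\|^2-\|\eta_t\|^2\le-\gamma\|\eta_t\|/m+C<0.
\]
In the second case, \eqref{eq:r} and $\|\eta\|\ge c/w$ give
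\[
r_t^2\ge\frac{1}{\Lambda(b_t)\|\eta_t\|}\ge\frac1{\|\eta_t\|\ln\|\eta_t\|},
\]
because $\ln\|\eta\|\ge e^b-C$. Also $\|\eta_{t+1}-\eta_t\|\le C$ by \eqref{eq:S4}. In both cases, therefore,
\[
\ln\ln\|\eta_{t+1}\|-\ln\ln\|\eta_t\|\le Cr_t^2.
\]
If instead $\|\eta_t\|<R_0$, then $\eta_{t+1}$ is bounded, since $\theta\mapsto\theta^+$ is a continuous map of $\Int\Theta$ into itself. As $\sum_tr_t^2<\infty$, the sequence $\{\eta_t\}$ is bounded. Thus $V(\theta^{(t)})\succeq cI$, and $r_t\to0$ forces $g_t\to0$. This contradicts \eqref{eq:gap}.

\paragraph{\it Proof of (b)}
By (a), it suffices to prove convergence. If $f_t=f^*$ for some $t$, the sequence is eventually constant by \eqref{eq:descent}. Otherwise put $\psi_t=(f_t-f^*)^{1-\alpha}$. By \eqref{eq:loj} and concavity,
\begin{equation}\label{eq:psi}
\frac{f_t-f_{t+1}}{\|g_t\|}\le C(\psi_t-\psi_{t+1})\qquad\text{for large }t.
\end{equation}

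Suppose first that there is an accumulation point $\theta^*\in\Int\Theta$. On a small ball about $\theta^*$, both $V$ and $V^{-1}$ are bounded, so $\|g\|\|\Delta\|\le Cr^2$. Then \eqref{eq:descent} and \eqref{eq:psi} give $\|\Delta_t\|\le C(\psi_t-\psi_{t+1})$ in that ball. Once an iterate is close to $\theta^*$ and $\psi_t$ is small, the sequence stays in the ball and has finite length. Hence it converges.

It remains to treat the case $b_t\to\infty$. All indices below are taken sufficiently large.

\emph{Step 1: the gradient is not too small.} By \eqref{eq:S2} and \eqref{eq:psi},
\[
|b_{j+1}-b_j|\le\Lambda(b_j)(\psi_j-\psi_{j+1}).
\]
Sum from $j=t$ until $b$ first reaches or exceeds $b_t+1$. This gives $1\le\Lambda(b_t)\psi_t$. By \eqref{eq:loj}, there is an integer $N_0$ such that
\begin{equation}\label{eq:glow}
\|g_t\|\ge b_t^{-N_0}.
\end{equation}

\emph{Step 2: critical values on the level sets.} For large $s$, the set $\Sigma_s=\{b=s\}$ is a compact $C^1$ hypersurface. Let $Z_s=\{\theta\in\Sigma_s:g^\perp(\theta)=0\}$, which is nonempty. The function $f$ has zero derivative along each cell of $Z_s$, so $f(Z_s)$ is finite. Apply cell decomposition to $\{(s,v):v\in f(Z_s)\}$. We obtain definable $C^1$ functions $v_1<\dots<v_\ell$ such that
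\[
f(Z_s)=\{v_1(s),\dots,v_\ell(s)\}\qquad\text{for large }s.
\]
They are bounded and definable, so $v_i'\to0$. In addition,
\begin{equation}\label{eq:sep}
v_{i+1}(s)-v_i(s)\ge s^{-N}.
\end{equation}
We will use the following observation twice.
\begin{quote}
$(*)$ Let $Y$ be definable, and suppose that $Y\cap\Sigma_s$ is closed and disjoint from $Z_s$ for all large $s$. Then there is $N$ such that $\|g^\perp\|\ge b^{-N}$ at all points of $Y$ where $b$ is large.
\end{quote}
Indeed, $s\mapsto\min\{1,\inf_{Y\cap\Sigma_s}\|g^\perp\|\}$ is definable, and it is positive by compactness.

\emph{Step 3: the iterates settle on one critical value.} Call an index $t$ \emph{slow} if $\|g_t^\perp\|<e^{-b_t/4}$. If $t$ is not slow, \eqref{eq:S2} gives
\[
|b_{t+1}-b_t|\le e^{-b_t/5}(f_t-f_{t+1}).
\]
These bounds are summable and $b_t\to\infty$, so there are infinitely many slow indices. Let $t<t'$ be consecutive slow indices. Use \eqref{eq:S3} for the step from $t$ and the last inequality for the later steps. Induction on $j$ gives $b_j\ge b_t-1$ and
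\begin{equation}\label{eq:frozen}
|b_j-b_t|\le e^{-b_t}+e^{-(b_t-1)/5}(f_0-f^*)\le Ce^{-b_t/5}\qquad(t\le j\le t').
\end{equation}

For slow $t$, let $i(t)$ minimize $|f_t-v_i(b_t)|$. Given an integer $k$, apply $(*)$ to the set $\{\min_i|f-v_i(b)|\ge b^{-k}\}$. Since $e^{-b/4}<b^{-N}$ for large $b$, late slow iterates lie outside this set. Thus
\[
f_t=v_{i(t)}(b_t)+O(b_t^{-k})\qquad\text{for every }k.
\]
By \eqref{eq:frozen} and the boundedness of $v_i'$, also $f_{t'}=v_{i(t')}(b_t)+O(b_t^{-k})$. Since $f_{t'}\le f_t$, the separation \eqref{eq:sep} forces $i(t')\le i(t)$. Hence $i(t)$ is eventually constant, and for consecutive slow indices
\begin{equation}\label{eq:tiny}
f_t-f_{t'}=O(b_t^{-k})\qquad\text{for every }k.
\end{equation}

\emph{Step 4: the iterates approach $\Gamma$.} Fix $\varepsilon>0$, and put
\[
Y=\{\theta\in\Int\Theta:\ \|\nabla f(\theta)\|\ge b(\theta)^{-N_0},\ \dist(\theta,\Gamma)\ge\varepsilon\},
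\]
where $\dist(\theta,\emptyset)=\infty$. A point of $Z_s$ with nonzero gradient belongs to $\Gamma$, so $(*)$ applies to $Y$. This has two consequences. Late slow iterates lie outside $Y$, and by \eqref{eq:S1},
\[
\|\Delta_j\|\le\Lambda(b_j)(f_j-f_{j+1})\qquad\text{whenever }\theta^{(j)}\in Y.
\]
Given a large $j$, take consecutive slow indices $t\le j<t'$. Let $j'\in[j,t']$ be the first index with $\theta^{(j')}\notin Y$. By \eqref{eq:glow}, $\dist(\theta^{(j')},\Gamma)<\varepsilon$. By \eqref{eq:frozen} and \eqref{eq:tiny},
\[
\|\theta^{(j)}-\theta^{(j')}\|\le\Lambda(b_t)(f_t-f_{t'})\to0\qquad\text{as }j\to\infty.
\]
Since $\varepsilon$ was arbitrary, $\dist(\theta^{(j)},\Gamma)\to0$.

Every accumulation point therefore lies in $\overline\Gamma\cap\partial\Theta\subset\overline\Gamma\setminus\Gamma$. This set is finite by Lemma \ref{lem:ax}. The sequence is bounded and $\Delta_t\to0$ by \eqref{eq:S3}, so its set of accumulation points is connected. Hence it is a single point. \qed

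\subsection{Proof of Proposition \ref{prop:lc}}\label{app:lc}
Fix $y\in\Int\Theta$, and consider a step with $r\le1/2$. By \eqref{eq:sc2},
\[
D(\theta,\theta^+)\le(\eta^+-\eta)^\top(\theta^+-\theta)\le r^2+2r^3\le2r^2.
\]
By \eqref{eq:sc1} and \eqref{eq:sc2}, $|\xi^\top(y-\theta)|\le2r^2(2D(y,\theta)+1)$. Insert both bounds into the identity
\[
D(y,\theta^+)-D(y,\theta)=D(\theta,\theta^+)-(\eta^+-\eta)^\top(y-\theta).
\]
For $E_t=D(y,\theta^{(t)})+1$, this gives
\begin{equation}\label{eq:fejer}
E_{t+1}\le(1+4r_t^2)E_t+\tfrac1m\nabla f(\theta^{(t)})^\top(y-\theta^{(t)}).
\end{equation}
The products $W_t=\prod_{j<t}(1+4r_j^2)$ are bounded by \eqref{eq:descent}.

\emph{(a):} Inequality \eqref{eq:fejer} holds for all large $t$. If the limit is not stationary, we can choose $y\in\Int\Theta$ so that its last term is eventually at most $-c$. Dividing by $W_{t+1}$ and summing gives $E_t/W_t\to-\infty$, which is impossible.

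\emph{(b):} Now $r_t\le M\le1/16$ for all $t$, and $\max_\Theta f-\min_\Theta f\le mM$ by convexity. Thus \eqref{eq:descent} gives $\sum_tr_t^2\le4M$, so $W_t\le e^{16M}<3$. For $t<T$, the last term in \eqref{eq:fejer} is at most $-(f_T-f(y))/m$. Dividing by $W_{t+1}$ and summing yields
\[
f_T-f(y)\le3mE_0/T.
\]
Let $\theta^*$ be a minimizer. Let $U$ be the uniform distribution on $(1-2\varepsilon)\theta^*+\varepsilon\Theta\subset(1-\varepsilon)\Theta$, and take $y$ to be its mean. Convexity gives $f(y)-f(\theta^*)\le2\varepsilon mM\le m\varepsilon/8$. On the support of $U$, the density of $\mathbb P_{\theta^{(0)}}$ is at least $e^{-1}/\operatorname{vol}\Theta$. Therefore
\[
D(y,\theta^{(0)})=\mathrm{KL}(U\|\mathbb P_{\theta^{(0)}})-\mathrm{KL}(U\|\mathbb P_y)\le p\ln(1/\varepsilon)+1,
\]
and the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:finite}}\label{app:finite}
\emph{(a):} Let $p_t$ be the mass function of $\mathbb P_{\theta^{(t)}}$. Let $d_t$ be as in \eqref{eq:d}, so that $|d_t|\le M<1/2$. The function $L_t=\ln(p_{t+1}/p_t)$ is affine. By \eqref{eq:ng}, $p_te^{L_t}$ and $p_t(1+d_t)$ have the same total mass and mean. Write
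\[
e^{L_t}-(1+d_t)=\chi_t\,\big(L_t-\ln(1+d_t)\big),
\]
where $\chi_t(x)$ lies between $e^{L_t(x)}$ and $1+d_t(x)$. The moment equations then say that $L_t$ is the affine least squares fit to $\ln(1+d_t)$ with weights $\omega=p_t\chi_t$.

By Jacobi's formula, a consequence of the Cauchy--Binet identity (see \cite{BT}), the weighted fit to a function $\phi$ is
\[
x\mapsto\sum_B\pi_B\sum_{z\in B}\lambda_{B,z}(x)\phi(z),\qquad \pi_B\propto\operatorname{vol}(\operatorname{conv}B)^2\prod_{z\in B}\omega(z),\quad\sum_B\pi_B=1.
\]
Thus $|L_t|\le\kappa\ln2$ on $\Xi$, and $c\le\chi_t\le C$. If $\lambda_{B,z}(x)\neq0$, replacing $z$ by $x$ gives a basis $B'$ with $\pi_{B'}=\pi_B\lambda_{B,z}(x)^2\omega(x)/\omega(z)\le1$. Since also $|\ln(1+d_t)-d_t|\le d_t^2$, we obtain
\begin{equation}\label{eq:fit}
\pi_B|\lambda_{B,z}(x)|\le C\frac{p_t(z)}{p_t(x)},\qquad
|L_t(x)-d_t(x)|\le\sum_B\pi_B\sum_{z\in B}|\lambda_{B,z}(x)|\,d_t(z)^2.
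\end{equation}

Let $d=\lim d_t$, and let $y$ maximize $d$ on $\Xi$. Stationarity of the limit means $d(y)\le0$, so suppose that $d(y)>0$. Put
\[
S=\{x\in\Xi:\limsup_t p_t(x)/p_t(y)>0\},\qquad\nu=\max_S|d|\in(0,M].
\]
Fix $\varepsilon\in(0,1)$. If $p_t(x)\ge\varepsilon p_t(y)$, the points $z\notin S$ contribute $o(1)$ to the sum in \eqref{eq:fit}. Hence $|L_t(x)-d(x)|\le\kappa\nu^2+o(1)$, where $\kappa\nu^2<\nu/2$.

If $d(y)=\nu$, then eventually $L_t(y)\ge\nu/2$, which contradicts $p_t(y)\le1$. Otherwise some $x\in S$ has $d(x)=-\nu$. For large $t$, the logarithm of $p_t(x)/p_t(y)$ then decreases by a fixed amount whenever the ratio is at least $\varepsilon$. Its increments are always at most $2\kappa\ln2$. So the upper limit of the ratio is at most $4^\kappa\varepsilon$ for every $\varepsilon$, which contradicts $x\in S$.

\emph{(b):} Let $\beta$ be the counting measure on
\[
x_0=(0,0),\qquad x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=(k,-2k).
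\]
The only affine dependence is $x_3+2kx_2=kx_1+(k+1)x_0$, so $\kappa=4k+1$. Take $m=K=1$ and $F(\theta)=a_1\theta_1+a_2\theta_2$, where $a_1=8/k\le1/2$. Put $a_3=1-(1-a_1)^k(1-a_2)^{-2k}$. At $a_2=a_1/2$,
\[
1-a_3\le(1-a_1^2/4)^k\le e^{-2a_1}<1-a_1.
\]
Choose $a_2$ slightly larger than $a_1/2$, so that $a_2<a_1<a_3<1$ and $-a_1/2\le F(x_3)<0$. Then the vertex $x_0$ is not optimal, and $M\le\frac32a_1/(1-a_1)\le24/k$.

The masses of any $\mathbb P_\theta$ satisfy $p_3p_2^{2k}=p_1^kp_0^{k+1}$. Put $z_i=p_i/p_0$, so that $z_3=z_1^kz_2^{-2k}$. Since $\mathbb P_{\theta^+}$ has the same mean as $q\propto(1-F)p$, its masses are proportional to
\[
\big(1+(k+1)\zeta,\ \ (1-a_1)z_1+k\zeta,\ \ (1-a_2)z_2-2k\zeta,\ \ (1-F(x_3))z_3-\zeta\big)
\]
for some $\zeta$, with all four entries positive. If $\zeta\le0$, these entries would satisfy $p_3p_2^{2k}>p_1^kp_0^{k+1}$. Hence $0<\zeta<2z_3$.

On the nonempty open set $\{z_3<\varepsilon z_1,\ z_1<z_2<\varepsilon\}$ we therefore have $z_i^+/z_i=1-a_i+O(\varepsilon)$ for $i=1,2$. The same holds for $i=3$, because $z_3=z_1^kz_2^{-2k}$. Since $0<a_2<a_1<a_3$, this set is invariant for small $\varepsilon$, and on it every $z_i$ tends to zero geometrically. Thus $\theta^{(t)}\to x_0$. \qed

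\end{document}
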